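# How Much Help Information Does the Wiretap Channel with Feedback Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahlswede and Cai used noiseless feedback on a wiretap channel to generate a secret key. Dai and Luo proposed that the encoder should also pass help information from each block to the next. We prove a lower bound on the amount of help information that this approach can require. For every $K$ and $\epsilon>0$ we construct a finite-alphabet memoryless channel with the following properties under weak secrecy. A code that passes information between blocks at no more than $K$ times the main channel capacity achieves at most $1+\epsilon$ times the Ahlswede–Cai rate, whatever its codebooks, number of blocks and decoder. The same holds for a code that decodes each message within $K$ blocks, however much help it uses. Yet raising both limits by a factor depending only on $\epsilon$ yields $4/3-\epsilon$ times that rate. The channel depends on $K$ and $\epsilon$ and has very large alphabets. The example is extremal: for each finite $K\ge1$, either class of codes guarantees exactly $3/4$ of the secrecy capacity in the worst case over channels.

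**Index Terms:** Block Markov coding, feedback, help information, secrecy capacity, wiretap channel.

## I. Introduction

In the wiretap channel of Wyner [1] and Csiszár and Körner [2], an input $X$ produces an output $Y_1$ at a legal receiver and an output $Y_2$ at a wiretapper. Ahlswede and Cai [3] let the transmitter observe $Y_1$ after each use. We call this model the wiretap channel with noiseless feedback (WTC-NF) and write $C_s^f$ for its secrecy capacity. By extracting a key from each block and using it in the next, they achieved

$$R_s=\max_{P(u,x)}\min\big\{[I(U;Y_1)-I(U;Y_2)]^++H(Y_1|U,Y_2),\ I(U;Y_1)\big\}.\tag{1.1}$$

This rate is optimal for physically degraded channels. Key generation was later extended to rate-limited feedback [4] and to generalized feedback [5].

Dai and Luo [6] proposed a second use of the feedback. After each block the transmitter forms a Wyner–Ziv description of what happened and sends it as help information in the next block. The receiver then decodes backward. The rate stated in [6, Theorem 2] is (1.1) with the first $I(U;Y_1)$ replaced by $I(U;Y_1,V)$, maximized also over $P(v|u,y_1)$.

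That formula is too large. With $V=U=X$ it gives $\min\{H(X,Y_1|Y_2),I(X;Y_1)\}$. This is positive when $Y_1=Y_2$ is the output of a binary symmetric channel with crossover probability in $(0,1/2)$, although $C_s^f=0$ there.

Feedback can nevertheless do more than generate a key. Czap, Prabhakaran, Fragouli and Diggavi [7] used retransmissions to achieve the secrecy capacity of the erasure channel with public acknowledgments. When both erasure probabilities equal $\delta$, their capacity is $(1-\delta)\delta(1+\delta)/(1+\delta+\delta^2)$ packets per use, while (1.1) equals $(1-\delta)\delta/(1+\delta)$. The ratio tends to $4/3$ as $\delta\to1$. It is therefore natural to ask whether the scheme of [6], with better codebooks and a correct analysis, could reach the capacity of every channel.

In this paper we show that it cannot. That scheme passes a key and a help index between blocks, at a total rate of at most twice the main channel capacity. We prove that no fixed multiple of the main channel capacity suffices. For each multiple there is a channel on which feedback gains almost $4/3$ over (1.1), while every code within the limit gains almost nothing. The same is true of every fixed decoding delay, and hence of every fixed number of feedback rounds.

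The construction adapts the retransmission scheme of [7]. On an erasure channel, a transmitter can save feedback rounds by repeating a packet many times within one block. To prevent this, our channel scrambles each packet by a fresh public permutation, which the transmitter learns only afterwards. The main tool is an inequality showing that side information can favor one of two statistically equivalent receivers substantially only if it is much longer than what they receive.

Round hierarchies are known for key agreement by interactive discussion [8]. There both parties choose their messages, whereas our feedback is passive. Entropy comparisons between statistically equivalent receivers appear in [9], [10], for a transmitter with delayed or imprecise channel knowledge. We know of no earlier lower bound on help information or decoding delay for the WTC-NF.

Section II proves the entropy inequality. Section III defines the codes and states the results. Section IV proves the main theorem, and Section V concludes.

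## II. Preliminaries

### A. Notations and Basic Lemmas

Random variables take finitely many values, $\log$ has base 2, and $h$ is the binary entropy function. We use the Donsker–Varadhan inequality in the form

$$\mathbb E\,g(Z,Z')\le I(Z;Z')+\log \mathbb E_{P_Z\times P_{Z'}}2^{g(Z,Z')}.\tag{2.1}$$

The first lemma expresses entropy through the number of distinct values in a sample.

**Lemma 1.** Let $\nu$ be a distribution on $\{0,1\}^s$, and let $n_\nu(t)$ be the expected number of distinct values among $t$ independent samples. For an integer $0\le r\le s$, put $\Phi(\nu)=\sum_{\tau=0}^{r-1}2^{-\tau}n_\nu(2^\tau)$. Then

$$\Phi(\nu)-3\le H(\nu)\le\Phi(\nu)+s-r+2.$$

*Proof.* Let $Z\sim\nu$, $p=\nu(Z)$ and $\lambda=\log(1/p)$. Then $n_\nu(t)/t=\mathbb E\,\phi_t$, where $\phi_t=(1-(1-p)^t)/(tp)$. We have

$$[1-tp/2]^+\le\phi_t\le\min\{1,1/(tp)\}.$$

The upper bound gives $\sum_{\tau<r}\phi_{2^\tau}\le\lambda+3$. Applying the lower bound to the terms with $\tau<\min\{r,\lceil\lambda\rceil\}$ gives $\sum_{\tau<r}\phi_{2^\tau}\ge\min\{r,\lambda\}-1$. Finally,

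$$\lambda\le\min\{r,\lambda\}+s-r+[\lambda-s]^+,$$

and $\mathbb E[\lambda-s]^+\le\max_{u>0}u\log(1/u)<1$. Taking expectations proves both claims. ∎

The second lemma bounds what posterior samples reveal about independent variables. It allows a different number of samples for each variable.

**Lemma 2.** Let $\pi_1,\dots,\pi_m$ be independent, and let $Q$ determine all of them. Given $Q$, let $X^{(0)},X^{(1)},\dots$ be independent samples from $P_{X|Q}$, and write $X^{[t]}=(X^{(1)},\dots,X^{(t)})$. For any positive integers $t_1,\dots,t_m$,

$$\sum_{i=1}^m\frac1{t_i}I(X^{[t_i]};\pi_i)\le I(X;Q).$$

*Proof.* Relabel so that $t_1\le\dots\le t_m$. Independence of the $\pi_i$, the chain rule and exchangeability of the samples give

$$\frac1{t_i}I(X^{[t_i]};\pi_i)\le\frac1{t_i}I(X^{[t_i]};\pi_i|\pi_{<i})=\int_0^1 I\big(X^{(0)};\pi_i\,\big|\,\pi_{<i},X^{[\lfloor ut_i\rfloor]}\big)\,du.$$

Fix $u$. Reveal the first $\lfloor ut_1\rfloor$ samples, then $\pi_1$, then further samples up to number $\lfloor ut_2\rfloor$, then $\pi_2$, and so on. The $m$ integrands are distinct terms in the resulting chain rule. Their sum is therefore at most $I(X^{(0)};\pi_1,\dots,\pi_m,X^{[t_m]})$, which is at most $I(X^{(0)};Q)$ by data processing. ∎

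### B. An Entropy Inequality for Randomly Permuted Packets

Let $X=(X_1,\dots,X_m)$ consist of packets $X_i\in\{0,1\}^{Ms_i}$. Let $\Pi=(\pi_1,\dots,\pi_m)$ consist of independent uniformly random permutations of the sets $\{0,1\}^{Ms_i}$. Cut $\pi_i(X_i)$ into $M$ pieces $P_{i,1},\dots,P_{i,M}$ of $s_i$ bits each. Let $J=(J_1,\dots,J_m)$ have independent entries uniform on $\{2,\dots,M\}$, and put

$$A=(P_{i,1})_{i\le m},\qquad E=(P_{i,J_i})_{i\le m},\qquad B=\sum_i s_i.$$

**Lemma 3.** Let $0<\gamma\le1/10$, $M\ge2/\gamma^3$, and $s_i\ge8/\gamma^3$ for all $i$. Let $F$ be any random variable. If $X$ is independent of $\Pi$, and $J$ is independent of $(X,\Pi,F)$, then

$$H(A|F,\Pi,J)-H(E|F,\Pi,J)\le4\gamma B+\frac{2}{\gamma^2M}\,I(X;F|\Pi).\tag{2.2}$$

The packets may be arbitrarily dependent, and $F$ may depend on all the packets and permutations. The order $1/M$ cannot be improved. If $X$ is uniform and $F$ lists pieces $2,\dots,M$ of every packet, then the left side is $B$ and $I(X;F|\Pi)=(M-1)B$.

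*Proof.* **Step 1: one packet at a time.** Let $Q$ be any random variable that determines $\Pi$, and define

$$\Delta_i(Q)=H(P_{i,1}|Q)-\frac1{M-1}\sum_{j=2}^MH(P_{i,j}|Q).$$

We claim that

$$\sum_i[\Delta_i(Q)]^+\le2\gamma^2B+\frac2{\gamma M}I(X;Q).\tag{2.3}$$

Take posterior samples as in Lemma 2, and let

$$\iota_i=\max_{1\le t\le2^{s_i}}\frac1t I(X^{[t]};\pi_i).$$

That lemma gives $\sum_i\iota_i\le I(X;Q)$.

Fix $i$, and write $s=s_i$ and $r=\lfloor(1-\gamma^2)s\rfloor$. For $0\le\tau<r$, consider the first $t=2^\tau$ samples of packet $i$. Let $n_0$ be the number of distinct packets among them, and let $n_j$ be the number of distinct $j$th pieces of their images under $\pi_i$. Put $\kappa_\tau=\sum_{j=2}^M(n_0-n_j)$. Apply Lemma 1 to each piece, conditionally on $Q$. Since $n_1\le n_0$ and $s-r\le\gamma^2s+1$,

$$\Delta_i(Q)\le\gamma^2s+6+\frac1{M-1}\sum_{\tau<r}2^{-\tau}\,\mathbb E\kappa_\tau.\tag{2.4}$$

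We bound $\kappa_\tau$ by the usual collision argument for random expanders (see, e.g., [11]). Fix any $t$ packets, and expose the images of the distinct ones, one by one, under an independent uniform permutation. Each new image is uniform on at least half of $\{0,1\}^{Ms}$, so its conditional law is at most twice the uniform law. Under the uniform law its pieces are independent, and each repeats an earlier piece in the same position with probability at most $2^{\tau-s}$.

Thus, if $z$ counts the repeats among pieces $2,\dots,M$ of the new image, the conditional expectation of $2^{(s-\tau)z}$ is at most $2\cdot2^{M-1}$. The counts $z$ add up to $\kappa_\tau$. Hence the expectation of $2^{(s-\tau)\kappa_\tau}$ is at most $2^{Mt}$ when the permutation is independent of the samples. By (2.1), under the true joint law,

$$(s-\tau)\,\mathbb E\kappa_\tau\le I(X^{[t]};\pi_i)+Mt\le2^\tau(\iota_i+M).$$

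Also,

$$\sum_{\tau<r}\frac1{s-\tau}\le\ln\frac{s}{s-r}\le\ln\frac1{\gamma^2}\le\frac1\gamma.$$

Substituting in (2.4) and using $M-1\ge M/2$ gives

$$\Delta_i(Q)\le\gamma^2s_i+\frac8\gamma+\frac{2\iota_i}{\gamma M}\le2\gamma^2s_i+\frac{2\iota_i}{\gamma M}.$$

Summing over $i$ proves (2.3).

**Step 2: interpolation.** We pass from $E$ to $A$ while leaving a fraction $\gamma$ of the packets unobserved. The derivative along this path is computed as in the area theorem [12].

For a label vector $\xi\in\{\mathsf a,\mathsf e,\mathsf o\}^m$, let $O_\xi$ list $P_{i,1}$ when $\xi_i=\mathsf a$, $P_{i,J_i}$ when $\xi_i=\mathsf e$, and nothing when $\xi_i=\mathsf o$. For $0\le u\le1-\gamma$, draw the labels independently with probabilities $u$, $1-\gamma-u$ and $\gamma$. Define

$$f(u)=\mathbb E_\xi\,H(O_\xi|F,\Pi,J).$$

Differentiating the label probabilities and applying the chain rule, we obtain

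$$f'(u)=\frac1\gamma\,\mathbb E_\xi\sum_{i:\xi_i=\mathsf o}\big[H(P_{i,1}|O_\xi,F,\Pi,J)-H(P_{i,J_i}|O_\xi,F,\Pi,J)\big].$$

For fixed $\xi$, let $Q_\xi=(O_\xi,F,\Pi,(J_i)_{\xi_i=\mathsf e})$. The remaining entries of $J$ are independent of $(X,Q_\xi)$, so the bracket equals $\Delta_i(Q_\xi)$. Since $X$ is independent of $\Pi$, and $O_\xi$ has at most $B$ bits,

$$I(X;Q_\xi)\le I(X;F|\Pi)+B.$$

Now (2.3) and $2/(\gamma M)\le\gamma^2$ give

$$f'(u)\le3\gamma B+\frac2{\gamma^2M}I(X;F|\Pi).$$

Finally, $H(A|F,\Pi,J)\le f(1-\gamma)+\gamma B$ and $H(E|F,\Pi,J)\ge f(0)$. Integrating $f'$ proves (2.2). ∎

## III. Model Formulation and the Main Result

Consider a memoryless channel $P(y_1,y_2|x)$ with finite alphabets, and let $C_1=\max_{P(x)}I(X;Y_1)$.

A *block Markov code* has $n$ blocks of arbitrary positive lengths, with total length $N$. Its message is $W=(W_1,\dots,W_n)$, where the components are independent and uniform, and some may be constant. The component $W_i$ enters the encoder at block $i$. With independent private randomness $\Omega_i$, the encoder computes

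$$\bar X_i=f_i(W_i,S_{i-1},\Omega_i),\qquad S_i=g_i(W_i,S_{i-1},\Omega_i,\bar Y_{1,i}).\tag{3.1}$$

A bar denotes the vector of one block. The index $S_i\in\mathcal S_i$ is everything passed to the next block, including any key, and $S_0$ and $S_n$ are constant. The functions $f_i$ and $g_i$ are arbitrary.

The *help rate* of the code is $\frac1N\sum_i\log|\mathcal S_i|$. The code has *delay* $d$ if each estimate $\hat W_i$ depends only on the legal receiver's outputs up to block $\min\{i+d,n\}$. Let $P_e=\Pr\{\hat W\ne W\}$.

A rate $R$ is $(K,d)$-achievable if, for every $\epsilon>0$, some code with help rate at most $KC_1$ and delay $d$ satisfies

$$P_e\le\epsilon,\qquad \frac1NH(W|Y_2^N)\ge R-\epsilon.$$

Let $C(K,d)$ be the supremum of such rates. The value $\infty$ removes the corresponding restriction. Every feedback code has the form (3.1), with blocks of length one and with the whole history as $S_i$. Hence $C(\infty,\infty)=C_s^f$.

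**Theorem 1.** For all integers $K\ge1$ and $q\ge40$, there is a finite-alphabet WTC-NF with $R_s>0$ such that

$$\max\{C(K,\infty),\,C(\infty,K)\}\le\Big(1+\frac8q\Big)R_s,\tag{3.2}$$

while

$$C_s^f\ge C(2q^4K,\,2q^5K)\ge\Big(\frac43-\frac3q\Big)R_s.\tag{3.3}$$

*Outline of the proof.* The two receivers of the channel are statistically equivalent. A code can therefore beat key generation only by giving the legal receiver's output more entropy than the wiretapper's. Lemma 3, applied to each block with the wiretapper's later outputs as side information, bounds this excess by a small multiple of the information passed between blocks. A long sequence of retransmissions does create the excess, because the wiretapper often receives data that it already knows. Section IV gives the details.

The next result shows that the example is extremal.

**Theorem 2.** For every finite-alphabet WTC-NF,

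$$C(1,0)\ge\max\Big\{R_s,\ \frac34C_s^f\Big\},\qquad \lim_{K\to\infty}C(K,K)=C_s^f.$$

*Proof.* See Appendix B. ∎

Letting $q\to\infty$ in Theorem 1 and using monotonicity in $K$ and $d$, we obtain the following.

**Corollary 1.** For every finite $K\ge1$ and every integer $d\ge0$,

$$\inf\frac{C(K,\infty)}{C_s^f}=\inf\frac{C(\infty,d)}{C_s^f}=\frac34,$$

where the infima range over finite-alphabet channels with $C_s^f>0$.

**Remark 1.**

- In the scheme of [6], $S_i$ consists of the help index $w_i^*$ and the next key. The rate constraints of that scheme bound each of them by $I(U;Y_1)\le C_1$. Its secrecy rate is thus at most $C(2,\infty)$, for any number of blocks and with backward decoding. Changing its auxiliary variables or codebooks within this budget cannot raise its worst-case guarantee above $3/4$.
- A code that consults the feedback at no more than $K$ fixed times has at most $K+1$ blocks, and so has delay $K$. The bound (3.2) applies to it.
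- The channel in Theorem 1 must depend on $K$, by the limit in Theorem 2.
- The upper bound (3.2) also holds under strong secrecy, which is a stricter requirement. We claim the achievability statements only under weak secrecy.

## IV. Proof of Theorem 1

### A. The Channel

Set

$$\gamma=\frac1q,\qquad M=2q^4K,\qquad L=qM,\qquad s_\ell=8q^3M^{L-\ell}\quad(1\le\ell\le L),\qquad D=s_1.$$

An input consists of a *mode* $\ell\in\{1,\dots,L\}$ and a *payload* of $MD$ bits. In mode $\ell$ the payload is read as $M^{\ell-1}$ packets of $Ms_\ell$ bits.

At each use, and for every packet position of every mode, the channel draws a uniform permutation of the possible packets and a uniform index in $\{2,\dots,M\}$. All draws are independent of each other and of the input. Denote the permutations by $\Pi$ and the indices by $J$. Each transmitted packet is permuted and cut into $M$ equal pieces. The outputs are

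$$Y_1=(\Pi,A),\qquad Y_2=(\Pi,J,E).$$

Here $A$ consists of the mode and the first piece of each packet. Likewise, $E$ consists of the mode and the indexed piece of each packet.

Each receiver gets $D$ bits of pieces. So $A$ and $E$ each take at most $2^{D'}$ values, where

$$D'=D+\log L\le(1+\gamma)D.$$

It follows that $C_1\le D'$. A uniform payload in mode 1 shows that $C_1\ge D$.

The channel has the following *symmetry*. Given $J$, compose each permutation with the map that exchanges the first piece and the indexed piece. This is a bijection on the values of $\Pi$, it preserves their law, and it exchanges $A$ and $E$.

We now estimate $R_s$. By symmetry, $I(U;Y_1)=I(U;Y_2)$ for every $U$. Also,

$$I(U;Y_1)+H(Y_1|U,Y_2)\le I(U;A|\Pi)+H(A|U,\Pi)\le D'.$$

In the other direction, use a uniform payload in mode 1. Let $U$ reveal the payload with probability $1/2$ and be an erasure symbol otherwise. Then $I(U;Y_1)=H(Y_1|U,Y_2)=D/2$. Therefore

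$$D/2\le R_s\le D'/2.\tag{4.1}$$

### B. Coding Strategy

A *routine* is an encoder of the form (3.1) whose only message $\Lambda$ enters at the first block and may have any distribution. No decoder is required. The following lemma is the scheme of [3] with one run of a routine in place of one channel use. Appendix A checks its delay and help rate.

**Lemma 4.** On any finite-alphabet WTC-NF, consider a routine with $k$ blocks, length $N_0$ and help rate $R_h$. Let $\mathbf Y_1$ and $\mathbf Y_2$ be its complete outputs. Then the secrecy rate

$$\frac1{N_0}\min\Big\{I(\Lambda;\mathbf Y_1),\ [I(\Lambda;\mathbf Y_1)-I(\Lambda;\mathbf Y_2)]^++H(\bar Y_{1,k}|\Lambda,\mathbf Y_2)\Big\}$$

is achievable with delay $k-1$ and help rate at most $R_h+C_1$.

Let $\alpha=1-1/M$ and $\rho=2DM^L$, and let $\Lambda$ consist of $\rho$ uniform bits. We use the following routine with $L+1$ blocks.

- Block 1 sends $\Lambda$ in mode 1.
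- For $1\le\ell<L$, the transmitter learns the permutations of block $\ell$ from the feedback and computes pieces $2,\dots,M$ of every packet. These have $s_\ell=Ms_{\ell+1}$ bits each. In a fixed order, they become the packets of block $\ell+1$, which uses mode $\ell+1$.
- Block $L+1$ has $\rho/(2D)$ uses and sends fresh uniform payloads in mode 1.

Block $\ell\le L$ carries $\rho\alpha^{\ell-1}$ bits and has $\rho\alpha^{\ell-1}/(MD)$ uses, which is an integer. Since $\alpha^L\le e^{-q}\le\gamma$, the total length is

$$N_0=\Big(\frac32-\alpha^L\Big)\frac\rho D\in\Big[\frac\rho D,\ \frac{3\rho}{2D}\Big].$$

At most $\sum_{\ell\ge1}\rho\alpha^\ell=(M-1)\rho$ bits are passed between blocks. Hence $R_h\le(M-1)D\le(M-1)C_1$.

*The legal receiver.* Given the permutations, $\Lambda$ is in bijection with the first pieces from blocks $1,\dots,L$ together with the $\rho\alpha^L$ bits left over after block $L$. Thus

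$$I(\Lambda;\mathbf Y_1)=\rho(1-\alpha^L).$$

*The wiretapper.* Call a packet *exposed* if it is a piece that the wiretapper received, or a piece of an exposed packet. The wiretapper can compute every exposed packet from its earlier outputs. The packets of block 1 are unexposed, and each unexposed packet produces exactly $M-2$ unexposed packets for the next block. The unexposed packets of block $\ell$ therefore hold $\rho(1-2/M)^{\ell-1}$ bits, of which the wiretapper receives a fraction $1/M$. So

$$I(\Lambda;\mathbf Y_2)\le\frac\rho M\sum_{\ell\ge1}\Big(1-\frac2M\Big)^{\ell-1}=\frac\rho2.$$

*The key.* In the last block the receivers see different pieces of fresh uniform packets. Hence $H(\bar Y_{1,L+1}|\Lambda,\mathbf Y_2)=\rho/2$.

Lemma 4 and (4.1) now give

$$C(M,L)\ge\frac23(1-\gamma)D\ge\frac43\cdot\frac{1-\gamma}{1+\gamma}R_s\ge\Big(\frac43-3\gamma\Big)R_s.$$

This proves (3.3).

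### C. Equivocation Analysis

Fix any code with $P_e\le1/2$, and put

$$\delta=h(P_e)+P_eH(W)/N.$$

Fano's inequality gives $H(W|Y_1^N)\le N\delta$. It also gives $H(W)/N\le2(\log|\mathcal Y_1|+1)$. So $\delta\to0$ as $P_e\to0$, uniformly over codes. Moreover,

$$H(Y_1^N|Y_2^N)\ge H(W|Y_2^N)-N\delta.\tag{4.2}$$

These facts hold for every channel.

A *segment* is a run of consecutive blocks. Consider a segment with $N'$ channel uses, and number its blocks $1,\dots,k$. We use the following notation.

- $A_i$ and $E_i$ collect the variables $A$ and $E$ over block $i$. We write $\mathbf A=(A_1,\dots,A_k)$ and $\mathbf E=(E_1,\dots,E_k)$.
- $G$ contains both receivers' outputs before the segment.
- $\Gamma$ consists of $G$ and all permutations and indices drawn in the segment.
- $W'$ is a collection of message components that both enter and are decoded within the segment. It is independent of $\Gamma$.

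**Step 1: reduction to an entropy difference.** The permutations of block $i$ are independent of the collection formed by $\bar X_i$, $W'$, $A_{<i}$ and the rest of $\Gamma$. By the symmetry of the channel,

$$H(E_i|W',A_{<i},\Gamma)=H(A_i|W',A_{<i},\Gamma).$$

Consequently,

$$H(\mathbf E|W',\mathbf A,\Gamma)\le\sum_iH(E_i|W',A_{<i},\Gamma)=H(\mathbf A|W',\Gamma).\tag{4.3}$$

The chain rule gives

$$H(W')=H(\mathbf A|\Gamma)-H(\mathbf A|W',\Gamma)+H(W'|\mathbf A,\Gamma)$$

and

$$H(\mathbf A|\mathbf E,\Gamma)\le H(\mathbf A|\Gamma)-H(\mathbf E|\Gamma)+H(\mathbf E|W',\mathbf A,\Gamma)+H(W'|\mathbf A,\Gamma).$$

Add these, and use (4.3) and $H(\mathbf A|\Gamma)\le N'D'$. We obtain

$$H(W')+H(\mathbf A|\mathbf E,\Gamma)\le N'D'+\big[H(\mathbf A|\Gamma)-H(\mathbf E|\Gamma)\big]+2H(W'|\mathbf A,\Gamma).\tag{4.4}$$

**Step 2: bounding the difference.** Telescoping $H(A_{\le i},E_{>i}|\Gamma)$, as in [2], gives

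$$H(\mathbf A|\Gamma)-H(\mathbf E|\Gamma)=\sum_{i=1}^k\big[H(A_i|A_{<i},E_{>i},\Gamma)-H(E_i|A_{<i},E_{>i},\Gamma)\big].$$

Fix $i$. Both $A_i$ and $E_i$ contain the modes of block $i$, so adding these modes to the conditioning does not change the bracket.

Let $X$ denote the packets of block $i$, and let $\Pi^*$ and $J^*$ be the permutations and indices applied to them. Let $\Sigma$ consist of the modes of block $i$, of $A_{<i}$, and of everything in $\Gamma$ except $(\Pi^*,J^*)$. Put $F=E_{>i}$.

Conditionally on any value of $\Sigma$, the hypotheses of Lemma 3 hold:

- The permutations $\Pi^*$ are independent and uniform. They are independent of $X$, because $X$ is chosen before the block starts.
- The indices $J^*$ are independent and uniform. They are independent of $(X,\Pi^*,F)$, because the transmitter never observes them.
- We have $M\ge2/\gamma^3$, and every piece has at least $s_L=8/\gamma^3$ bits.

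If block $i$ has $N_i$ uses, then $B=N_iD$. Since $2/(\gamma^2M)=\gamma^2/K$, the $i$th bracket is at most

$$4\gamma N_iD+\frac{\gamma^2}K\,I(X;F|\Pi^*,\Sigma).$$

We bound this mutual information in two ways. First, it is at most $H(F)\le N'D'$. Second, by (3.1), $F$ is a function of $\Sigma$, $S_i$, and the messages and private randomness of later blocks. Those messages and that randomness are independent of $(X,\Pi^*,\Sigma,S_i)$. The mutual information is therefore also at most $\log|\mathcal S_i|$. Hence

$$H(\mathbf A|\Gamma)-H(\mathbf E|\Gamma)\le4\gamma N'D+\frac{\gamma^2}K\sum_{i=1}^k\min\{\log|\mathcal S_i|,\ N'D'\}.\tag{4.5}$$

**Step 3: choosing the segments.** Suppose first that the help rate is at most $KC_1$. Take the whole code as one segment, with $W'=W$. The last term of (4.5) is then at most $\gamma^2NC_1\le\gamma N'D'$.

Suppose instead that the delay is $K$. Cut the code after every block whose number lies in a chosen residue class modulo $qK$. In each segment, let $W'$ consist of the components $W_i$ for which blocks $i,\dots,\min\{i+K,n\}$ all lie in that segment. A given component is left out for at most $K$ of the $qK$ residue classes. For some class, therefore,

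$$\sum_{\text{segments}}H(W')\ge(1-\gamma)H(W).$$

Each segment has at most $qK$ blocks, so the last term of (4.5) is again at most $\gamma N'D'$.

In either case, sum (4.4) over the segments. There are at most $N$ of them, so Fano's inequality gives $\sum H(W'|\mathbf A,\Gamma)\le N\delta$. The term $H(\mathbf A|\mathbf E,\Gamma)$ is the entropy of the legal receiver's outputs in the segment, given $G$ and the wiretapper's outputs in the segment. By the chain rule, these terms sum to at least $H(Y_1^N|Y_2^N)$. Using (4.2) and (4.5), we find

$$(1-\gamma)H(W)+H(W|Y_2^N)\le(1+5\gamma)ND'+3N\delta.$$

Since $H(W)\ge H(W|Y_2^N)$, every rate $R$ achievable under either restriction satisfies

$$R\le\frac{(1+5\gamma)D'}{2-\gamma}\le\frac{(1+5\gamma)(1+\gamma)}{1-\gamma/2}\,R_s\le(1+8\gamma)R_s.$$

The second inequality uses (4.1). This proves (3.2) and completes the proof of Theorem 1. ∎

## V. Conclusion

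Help information can raise the secrecy rate of the WTC-NF above the Ahlswede–Cai rate by a factor approaching $4/3$. However, no fixed ratio of help rate to main channel capacity, and no fixed decoding delay, secures any fixed part of this gain on all channels. Under either restriction the worst-case guarantee is exactly $3/4$ of the secrecy capacity, which key generation already provides.

Our example uses very large alphabets and randomness common to both outputs. We leave open whether the same obstruction occurs when $Y_1\to X\to Y_2$ is a Markov chain, as in the non-degraded model of [6].

## Appendix A: Proof of Lemma 4

Assume $I(\Lambda;\mathbf Y_1)>0$, since otherwise there is nothing to prove. Choose $r_1,r_2,r_3\ge0$ such that

- $r_1+r_2+r_3<I(\Lambda;\mathbf Y_1)$;
- $r_2+r_3>I(\Lambda;\mathbf Y_2)$, unless $r_1=0$;
- $r_2<H(\bar Y_{1,k}|\Lambda,\mathbf Y_2)$, unless $r_2=0$.

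The sum $r_1+r_2$ can be made arbitrarily close to the minimum in the lemma.

A *stage* runs $m$ copies of the routine in parallel and has $k$ blocks. Draw i.i.d. codewords $\Lambda^m(\mu_1,\mu_2,\mu_3)$, where $\mu_j$ has $\lfloor mr_j\rfloor$ bits. Also draw a random function mapping the legal receiver's outputs in the last block to a key $\Psi$ of $\lfloor mr_2\rfloor$ bits.

For uniform $\mu=(\mu_1,\mu_2,\mu_3)$, three standard facts hold on average over these draws as $m\to\infty$.

1. The legal receiver decodes $\mu$ with vanishing error probability, by the channel coding theorem.
2. $I(\mu_1;\mathbf Y_2^m)=o(m)$, by random wiretap coding [2], [13, Ch. 22].
3. $H(\Psi|\mu,\mathbf Y_2^m)=mr_2-o(m)$, by privacy amplification [14] applied to the i.i.d. triples $(\Lambda,\mathbf Y_1,\mathbf Y_2)$.

The error probability, the leakage and the key's entropy deficit are all nonnegative. We can therefore fix draws for which the three facts hold together.

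Run $t$ stages. In stage $j$, let $\mu_1$ be one part of the message. Let $\mu_2$ be a second part added modulo 2 to the key from stage $j-1$, and let $\mu_3$ be private randomness. In the first stage, $\mu_2$ is also private randomness.

Each triple $\mu$ is uniform and independent of the earlier stages, so the stages are i.i.d. Given all the triples, the second message parts determine the first $t-1$ keys, and conversely. The total equivocation is thus at least

$$t\,H(\mu_1|\mathbf Y_2^m)+(t-1)H(\Psi|\mu,\mathbf Y_2^m)=m\big(tr_1+(t-1)r_2\big)-o(m).$$

Let $m\to\infty$ and then $t\to\infty$.

Each message is decoded at the end of its stage, so the delay is $k-1$. Only the key passes between stages. Its rate is at most $I(\Lambda;\mathbf Y_1)/N_0\le C_1$, because feedback does not increase the capacity of a memoryless channel. ∎

## Appendix B: Proof of Theorem 2

Lemma 4, applied to a single channel use with $\Lambda=U$, gives $C(1,0)\ge R_s$.

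For the limit, we may assume $C_1>0$. Take any feedback code with $P_e\le1/2$ and regard it as a routine with $\Lambda=W$. With $\delta$ as in Section IV-C, Lemma 4 gives

$$C(K,K)\ge H(W|Y_2^N)/N-\delta$$

for all sufficiently large $K$. Hence $C(K,K)\to C_s^f$.

It remains to prove $C(1,0)\ge\frac34C_s^f$.

**Attainable pairs.** Associate with each one-block routine the pair

$$\frac1{N_0}\Big(I(\Lambda;\mathbf Y_1),\ \ I(\Lambda;\mathbf Y_1)-I(\Lambda;\mathbf Y_2)+H(\mathbf Y_1|\Lambda,\mathbf Y_2)\Big).$$

Let $\mathcal A$ be the closure of the set of points dominated coordinatewise by such pairs. Concatenating independent routines within one block shows that $\mathcal A$ is convex. By Lemma 4, $C(1,0)\ge\min\{x,y\}$ for every $(x,y)\in\mathcal A$.

Let $U\to X\to(Y_1,Y_2)$, and let $T$ be a function of $U$. We claim that

$$\big(I(U;Y_1),\ \ I(U;Y_1|T)-I(U;Y_2|T)+H(Y_1|U,Y_2)\big)\in\mathcal A.\tag{B.1}$$

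Draw a random code $T^{N_0}(\mu)$ of rate just below $I(T;Y_1)$, using a single codeword if this quantity is zero. Generate $U^{N_0}$ from the codeword and $X^{N_0}$ from $U^{N_0}$, both memorylessly. Put $\Lambda=(\mu,U^{N_0})$. On average over the code,

$$\begin{aligned}
I(\Lambda;\mathbf Y_1)&=H(\mu)+N_0I(U;Y_1|T)-o(N_0),\\
I(\Lambda;\mathbf Y_2)&\le H(\mu)+N_0I(U;Y_2|T),\\
H(\mathbf Y_1|\Lambda,\mathbf Y_2)&=N_0H(Y_1|U,Y_2).
\end{aligned}$$

Convexity of $\mathcal A$ now gives (B.1).

**Comparison with an arbitrary code.** We use a dependence balance argument in the spirit of [15], [16] and of the converse in [7]. Take any feedback code with $P_e\le1/2$. Let $t$ be an independent uniform time index, and set

$$T=(t,Y_1^{t-1},Y_2^{t-1}),\qquad U=(W,T),\qquad (X,Y_1,Y_2)=(X_t,Y_{1,t},Y_{2,t}).$$

Write

$$a=I(T;Y_1),\quad c=I(U;Y_1),\quad e=I(U;Y_2|Y_1,T),\quad \theta=H(Y_1|Y_2,T).$$

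The chain rule and Fano's inequality give

$$\begin{aligned}
Nc&\ge I(W;Y_1^N)\ge H(W)-N\delta,\\
N(c-a+e)&=I(W;Y_1^N,Y_2^N)\le H(W),\\
N\theta&\ge H(Y_1^N|Y_2^N)\ge H(W|Y_2^N)-N\delta.
\end{aligned}$$

The first two lines imply $e\le a+\delta$. With $R'=H(W|Y_2^N)/N-2\delta$, we therefore have

$$c\ge R',\qquad \theta\ge R',\qquad \theta-e\ge R'-a.$$

The point in (B.1) equals $(c,\theta-e)$. Applying (B.1) with $T$ in place of $U$ gives the point $(a,\theta)$. Hence $(R',R'-a)$ and $(a,R')$ both lie in $\mathcal A$.

If $a\ge R'$, then $C(1,0)\ge R'$. Otherwise, give weight $\lambda=a/R'$ to $(a,R')$ and weight $1-\lambda$ to $(R',R'-a)$. Both coordinates of the mixture equal

$$(1-\lambda+\lambda^2)R'\ge\tfrac34R'.$$

Choosing codes with $R'\to C_s^f$ completes the proof. ∎
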